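\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Span}{Span}
\newcommand{\EDPP}{\mathbb{E}_{\mathrm{DPP}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dom}{\mathrm{d}\omega}
\newcommand{\Ltwo}{\mathbb{L}_{2}(\mathrm{d}\omega)}

\title{Kernel quadrature with DPPs: a proof with one determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the error bound of Belhadji, Bardenet and Chainais for
kernel quadrature with a projection determinantal point process (DPP). The proof
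adds one row and one column to the determinant that defines the DPP. The
Cauchy--Schwarz inequality bounds the error in terms of the enlarged determinant,
and Pythagoras' theorem integrates the bound. No auxiliary kernel or quadrature
rule is introduced, and no matrix is inverted. The resulting inequality is
stronger than the original one.
\end{abstract}

\section{Introduction}\label{s:intro}

A quadrature rule estimates an integral $\int_{\X} fg\,\dom$ by a weighted sum
$\sum_{j} w_j f(x_j)$ of $N$ values of $f$. When $f$ ranges over the unit ball of
a reproducing kernel Hilbert space (RKHS), the best weights come from an
orthogonal projection, and only the nodes $x_j$ remain to be chosen. Belhadji,
Bardenet and Chainais \cite{BBC19} draw them from the projection DPP built on the
first $N$ eigenfunctions of the kernel. Their main theorem bounds the expected
squared worst-case error in terms of the eigenvalues.

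In this paper, we prove that theorem in a stronger form from two observations
about a single determinant of size $N+1$. First, the determinant factorizes on the
residual of the projection, because the residual vanishes at the nodes. Second, on
an eigenfunction, its Leibniz expansion is an orthogonal sum, so that its mean
square can be read off the coefficients. Our contribution is this argument. The
rate it gives is better than that of \cite{BBC19}, but was already obtained by
Belhadji \cite{Bel21}, whose proof is the simplest earlier one we know.

Section~\ref{s:related} describes the earlier proofs, and Section~\ref{s:DPP}
defines the law of the nodes. Section~\ref{s:main} contains the theorem, its
complete proof, and a comparison with \cite{Bel21}. The appendix gives an example,
not used in the proof, which shows that the bound is sharp.

\paragraph{Notation.}
We work in the setting of \cite{BBC19}, and write $[N]=\{1,\dots,N\}$. The
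topological space $\X$ carries a $\sigma$-finite Borel measure $\dom$ of full
support, and $\langle\cdot,\cdot\rangle_{\dom}$ is the inner product of the real
space $\Ltwo$. The kernel $k$ is continuous, symmetric and positive semi-definite,
with $\int k(x,x)\,\dom(x)<\infty$, and $\F$ is its RKHS. Let
$\sigma_1\ge\sigma_2\ge\dots$ be the positive eigenvalues of the integral operator
of $k$, which are summable, and let $e_1,e_2,\ldots\in\F$ be the corresponding
eigenfunctions. By Mercer's theorem, in the form of \cite{StSc12}, they can be
chosen so that
\[
(e_m)_m \text{ is orthonormal in } \Ltwo,
\qquad
(\sqrt{\sigma_m}\,e_m)_m \text{ is an orthonormal basis of } \F .
\]
We fix an integer $1\le N\le\dim\F$ and put $r_N=\sum_{m>N}\sigma_m$. The space
$\F$ need not be dense in $\Ltwo$. If it is finite-dimensional, sums over $m$ stop
at $\dim\F$, and we set $\sigma_{N+1}=0$ when $N=\dim\F$. Finally, for $g\in\Ltwo$
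we write $g_m=\langle e_m,g\rangle_{\dom}$ and
$\mu_g=\int g(x)k(x,\cdot)\,\dom(x)\in\F$. For all $f\in\F$ and $x\in\X$,
\begin{equation}\label{e:reproducing}
\langle f,\mu_g\rangle_{\F}=\langle f,g\rangle_{\dom},
\qquad
\langle f,k(x,\cdot)\rangle_{\F}=f(x).
\end{equation}

\section{Related work on quadrature with DPPs}\label{s:related}

We restrict attention to proofs for the projection DPP. Other designs have better
guarantees when the eigenvalues decay polynomially; see \cite{BBC20} for continuous
volume sampling and \cite{NSU26} for subsampled rules with positive weights.
Nothing in this section is needed for our proof.

\subsection{Principal angles}

The argument of \cite{BBC19} controls the error through the principal angles in
$\F$ between $\Span(e_n)_{n\in[N]}$ and $\Span(k(x_j,\cdot))_{j\in[N]}$. The
product of their inverse squared cosines has an explicit expectation. To exploit
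it, the authors pass to a second kernel whose first $N$ eigenvalues are equal,
compare the two kernels through rank-one updates of leverage scores, and conclude
with Maclaurin's inequality. The terms of higher order in their bound were later
removed in Belhadji's thesis; see \cite[Eq.~(15)]{Bel21}.

\subsection{Ermakov--Zolotukhin quadrature}\label{s:EZ}

Ermakov and Zolotukhin \cite{EZ60} interpolate $f$ at the same random nodes by an
element of $\Span(e_n)_{n\in[N]}$, and compute the mean and variance of each
coefficient of the interpolant. Gautier, Bardenet and Valko \cite{GBV19} derive
these formulas from Cramer's rule and the continuous Cauchy--Binet identity, and
show that distinct coefficients are uncorrelated. Kassel and L\'evy \cite{KaLe22}
extend the mean and variance formulas to exterior powers.

Belhadji \cite{Bel21} uses this rule to bound the error of the optimal weights.
His proof has four steps.
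\begin{enumerate}
\item[(i)] Replace the optimal weights by those of Ermakov and Zolotukhin, defined
by inverting the matrix $(e_n(x_j))_{n,j\in[N]}$.
\item[(ii)] Split $g$ into its projection on $\Span(e_n)_{n\in[N]}$ and a
remainder, which is treated separately.
\item[(iii)] Split the kernel matrix into its leading part and its tail, and
simplify the squared error to a quadratic form in the tail
\cite[Proposition~5 and Theorem~6]{Bel21}.
\item[(iv)] Average this form \cite[Theorem~7]{Bel21}, which amounts to computing
the variances and covariances above for each $f=e_m$ with $m>N$.
\end{enumerate}
For $\|g\|_{\dom}\le1$, these steps give the bound
$2\sigma_{N+1}+2r_N\sum_{n\in[N]}g_n^2$ \cite[Eqs.~(45)--(46)]{Bel21}, which
implies the theorem of \cite{BBC19}.

\section{The projection DPP}\label{s:DPP}

For $\bm{x}=(x_1,\dots,x_N)\in\X^N$, let $\bm{E}(\bm{x})=(e_n(x_j))_{n,j\in[N]}$.
The projection DPP with reference measure $\dom$ and kernel
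$\mathfrak{K}(x,y)=\sum_{n\in[N]}e_n(x)e_n(y)$ is given by the probability density
\begin{equation}\label{e:density}
\frac{1}{N!}\Det\big(\mathfrak{K}(x_i,x_j)\big)_{i,j\in[N]}
=\frac{1}{N!}\Det^2\bm{E}(\bm{x})
\end{equation}
with respect to $\dom^{\otimes N}$; see \cite{HKPV06}. We write $\EDPP$ for the
corresponding expectation. This definition is all that we use about DPPs.

\section{Kernel quadrature through a bordered determinant}\label{s:main}

Given nodes $\bm{x}$ and weights $\bm{w}\in\mathbb{R}^N$, write
$\bm{\Phi}\bm{w}=\sum_{j\in[N]}w_jk(x_j,\cdot)$. By \eqref{e:reproducing}, the
largest quadrature error over the unit ball of $\F$ is
$\|\mu_g-\bm{\Phi}\bm{w}\|_{\F}$. Let $\hat{\bm{w}}$ minimize it, so that
$\bm{\Phi}\hat{\bm{w}}$ is the orthogonal projection of $\mu_g$ on
$\Span(k(x_j,\cdot))_{j\in[N]}$. Under \eqref{e:density}, the minimizer is almost
surely unique: $\bm{\Phi}\bm{w}=0$ implies
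$\bm{E}(\bm{x})\bm{w}=(\langle e_n,\bm{\Phi}\bm{w}\rangle_{\F})_{n\in[N]}=0$, and
$\Det\bm{E}(\bm{x})\neq0$ almost surely.

\subsection{Main result}

\begin{theorem}\label{t:main}
Let $\bm{x}$ have density \eqref{e:density}. For every $g\in\Ltwo$,
\begin{equation}\label{e:main}
\EDPP\|\mu_g-\bm{\Phi}\hat{\bm{w}}\|_{\F}^2
\le\sum_{m>N}\sigma_m g_m^2+r_N\sum_{n\in[N]}g_n^2 .
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 1 in \cite{BBC19}]\label{c:BBC}
Suppose also that $\|g\|_{\dom}\le1$, and put
$\|g\|_{\dom,1}=\sum_{n\in[N]}|g_n|$. Then
\begin{equation}\label{e:BBC}
\EDPP\|\mu_g-\bm{\Phi}\hat{\bm{w}}\|_{\F}^2
\le 2\sigma_{N+1}+2\|g\|_{\dom,1}^2
\left(Nr_N+\sum_{\ell=2}^{N}\frac{\sigma_1}{\ell!^2}
\left(\frac{Nr_N}{\sigma_1}\right)^{\ell}\right).
\end{equation}
\end{corollary}

Indeed, $\sum_m g_m^2\le1$ by Bessel's inequality, and
$\sum_{n\in[N]}g_n^2\le\|g\|_{\dom,1}^2$. The right-hand side of \eqref{e:main} is
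therefore at most $\sigma_{N+1}+\|g\|_{\dom,1}^2\,r_N$, which is at most the
right-hand side of \eqref{e:BBC}.

\subsection{Proving the error bound}\label{s:proof}

For $\bm{x}\in\X^N$ and $f\in\F$, we border the matrix $\bm{E}(\bm{x})$ with a row
for $f$ and a column for $g$:
\begin{equation}\label{e:Delta}
\Delta_{\bm{x}}(f)=\Det
\begin{pmatrix}
\langle f,g\rangle_{\dom} & f(x_1) & \cdots & f(x_N)\\
g_1 & e_1(x_1) & \cdots & e_1(x_N)\\
\vdots & \vdots & & \vdots\\
g_N & e_N(x_1) & \cdots & e_N(x_N)
\end{pmatrix}.
\end{equation}
We look at this determinant first as a function of $f$, and then as a function of
$\bm{x}$.

\subsubsection{Bounding the error at fixed nodes}

\begin{lemma}\label{l:pointwise}
For every $\bm{x}\in\X^N$,
\begin{equation}\label{e:pointwise}
\|\mu_g-\bm{\Phi}\hat{\bm{w}}\|_{\F}^2\,\Det^2\bm{E}(\bm{x})
\le\sum_{m>N}\sigma_m\,\Delta_{\bm{x}}(e_m)^2 .
\end{equation}
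\end{lemma}

\begin{proof}
The residual $\rho=\mu_g-\bm{\Phi}\hat{\bm{w}}$ is orthogonal in $\F$ to every
$k(x_j,\cdot)$. By \eqref{e:reproducing}, it follows that $\rho(x_j)=0$ and
$\langle\rho,g\rangle_{\dom}=\langle\rho,\mu_g\rangle_{\F}=\|\rho\|_{\F}^2$. For
$f=\rho$, the first row of \eqref{e:Delta} is thus $(\|\rho\|_{\F}^2,0,\dots,0)$,
and
\[
\Delta_{\bm{x}}(\rho)=\|\rho\|_{\F}^2\,\Det\bm{E}(\bm{x}).
\]
The map $\Delta_{\bm{x}}$ is a linear combination of the forms in
\eqref{e:reproducing}, so it is a continuous linear form on $\F$. Expanding $\rho$
in the orthonormal basis $(\sqrt{\sigma_m}\,e_m)_m$ and applying Cauchy--Schwarz,
we get
\[
\|\rho\|_{\F}^4\,\Det^2\bm{E}(\bm{x})=\Delta_{\bm{x}}(\rho)^2
\le\|\rho\|_{\F}^2\sum_{m\ge1}\sigma_m\,\Delta_{\bm{x}}(e_m)^2 .
\]
For $m\le N$, the determinant $\Delta_{\bm{x}}(e_m)$ has two equal rows and
vanishes. Dividing by $\|\rho\|_{\F}^2$ gives \eqref{e:pointwise}, which is trivial
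if $\rho=0$.
\end{proof}

\subsubsection{Integrating over the nodes}

\begin{lemma}\label{l:integral}
For every $m>N$,
\begin{equation}\label{e:integral}
\frac{1}{N!}\int_{\X^N}\Delta_{\bm{x}}(e_m)^2\,\dom^{\otimes N}(\bm{x})
=g_m^2+\sum_{n\in[N]}g_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the Leibniz formula,
\[
\Delta_{\bm{x}}(e_m)=\sum_{(i_0,\dots,i_N)}\pm\,g_{i_0}\,
e_{i_1}(x_1)\cdots e_{i_N}(x_N),
\]
where $(i_0,\dots,i_N)$ runs over the orderings of $\{m,1,\dots,N\}$. Distinct
orderings have distinct tuples $(i_1,\dots,i_N)$, so the products
$e_{i_1}(x_1)\cdots e_{i_N}(x_N)$ are orthonormal in
$\mathbb{L}_2(\dom^{\otimes N})$. By Pythagoras' theorem, the integral is the sum
of $g_{i_0}^2$ over all orderings, and each value of $i_0$ occurs $N!$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Integrate \eqref{e:pointwise} against $\dom^{\otimes N}/N!$.\footnote{The squared
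error is measurable in $\bm{x}$, as the infimum over $\bm{w}\in\mathbb{Q}^N$ of the
measurable functions
$\|\mu_g-\bm{\Phi}\bm{w}\|_{\F}^2=\sum_m\sigma_m\big(g_m-\sum_jw_je_m(x_j)\big)^2$.}
By \eqref{e:density}, the left-hand side becomes
$\EDPP\|\mu_g-\bm{\Phi}\hat{\bm{w}}\|_{\F}^2$. The terms on the right are
nonnegative and can be integrated one by one. By \eqref{e:integral}, this gives
$\sum_{m>N}\sigma_m\big(g_m^2+\sum_{n\in[N]}g_n^2\big)$, which is the right-hand
side of \eqref{e:main}.
\end{proof}

\subsection{Discussion}\label{s:discussion}

The ingredients are classical. Describing the optimal error through functions that
vanish at the nodes goes back to Golomb and Weinberger \cite{GoWe59}. Bordered
determinants are a standard way of writing interpolants and their remainders
\cite{Dav63}. The computation in Lemma~\ref{l:integral} is the usual one for
normalizing a Slater determinant, here with one constant column.

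The closest argument is that of \cite{Bel21}, and the link is as follows. When
$\bm{E}(\bm{x})$ is invertible, $\Delta_{\bm{x}}(f)/\Det\bm{E}(\bm{x})$ is the error
of the Ermakov--Zolotukhin rule on $f$. Lemma~\ref{l:pointwise} can therefore be
read as a dual form of Belhadji's comparison between the two rules, with the
denominator cleared. The saving comes from working with the whole determinant
instead of the interpolation coefficients. In terms of Section~\ref{s:EZ}, the
weights of step (i) are never constructed. Step (ii) disappears, since $g_m$ and
$g_1,\dots,g_N$ enter $\Delta_{\bm{x}}(e_m)$ in the same way. So does step (iii),
since the kernel matrix never occurs. The moment formulas of step (iv) are not
needed either: the Leibniz expansion is already orthogonal, so there is no
covariance to compute, and no use for Cramer's rule or the Cauchy--Binet identity.

The short proof also loses very little. For $\|g\|_{\dom}\le1$,
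Theorem~\ref{t:main} bounds the expected squared error by $r_N$, since
$\sigma_m\le r_N$ for $m>N$. The corresponding bound in \cite[Theorem~4]{Bel21} is
$4r_N$. The following example is worked out in Appendix~\ref{a:sharp}.

\begin{proposition}\label{p:sharp}
Let $N\ge1$, and let $(\sigma_m)_{m\ge1}$ be positive, nonincreasing and summable.
There is a continuous kernel with these eigenvalues, on a compact space with a
probability measure of full support, such that for $g=e_1$ and $\bm{x}$ drawn from
\eqref{e:density},
\[
\|\mu_g-\bm{\Phi}\hat{\bm{w}}\|_{\F}^2=\frac{r_N}{1+r_N/\sigma_1}
\qquad\text{almost surely.}
\]
\end{proposition}

Among bounds that depend only on $N$ and the spectrum, $r_N$ is thus optimal up to
a factor that tends to $1$ as $N\to\infty$.

\section{Conclusion}

We derived the main theorem of \cite{BBC19}, in a stronger form, by applying the
Cauchy--Schwarz inequality and Pythagoras' theorem to one bordered determinant.
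The experiments in \cite{BBC19} point to the faster rate
$\mathcal{O}(\sigma_{N+1})$ for periodic Sobolev spaces, which we do not prove. By
Proposition~\ref{p:sharp}, a proof of that rate has to use information on the
eigenfunctions as well as the eigenvalues.

\appendix

\section{Proof of Proposition~\ref{p:sharp}}\label{a:sharp}

Let $\X$ be the disjoint union of $\X_1=\{-1,1\}^{\mathbb{N}}$, with the product
topology, and of isolated one-point sets $\X_2,\dots,\X_N$. Give each piece mass
$1/N$, spread uniformly in the case of $\X_1$. For $n\in[N]$, let
$e_n=\sqrt{N}\,\mathbf{1}_{\X_n}$. Let $(e_m)_{m>N}$ list the nonempty finite
products of distinct coordinates on $\X_1$ (the nonconstant Walsh functions),
multiplied by $\sqrt{N}$ and extended by zero. The $e_m$ are continuous, bounded by
$\sqrt{N}$, and form an orthonormal basis of $\Ltwo$. Hence the series
$k(x,y)=\sum_m\sigma_me_m(x)e_m(y)$ converges uniformly, and defines a continuous
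kernel with eigenpairs $(\sigma_m,e_m)$.

The density \eqref{e:density} vanishes unless each piece contains exactly one node.
In that case, let $y$ be the node in $\X_1$. The kernel functions at the other
nodes are orthogonal in $\F$ both to $k(y,\cdot)$ and to $\mu_g=\sigma_1e_1$, so
they do not contribute to the projection. Since $\|\mu_g\|_{\F}^2=\sigma_1$,
$\mu_g(y)^2=N\sigma_1^2$ and $k(y,y)=N(\sigma_1+r_N)$,
\[
\|\mu_g-\bm{\Phi}\hat{\bm{w}}\|_{\F}^2
=\|\mu_g\|_{\F}^2-\frac{\mu_g(y)^2}{k(y,y)}
=\sigma_1-\frac{\sigma_1^2}{\sigma_1+r_N}
=\frac{r_N}{1+r_N/\sigma_1},
\]
as claimed. \qed

\end{document}
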